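# Average Reward Temporal Difference Learning on Infinite State Spaces: Convergence, Divergence, and a Zero-One Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tabular average reward temporal difference learning is a nonexpansive stochastic approximation with Markovian noise. On finite state spaces it is known to converge to a possibly sample-path dependent fixed point. We analyze the same algorithm on countably infinite state spaces, where it has infinitely many weights and no spectral gap. On every irreducible positive recurrent chain, it almost surely learns the differential value function up to an offset, provided that the rewards are integrable and the centered reward of one regeneration cycle is in $L\log L$. No drift condition or finite variance is needed. For chains with light-tailed return times, the critical learning rate exponent is exactly $1/2$. The offset behaves very differently from the finite case. Its limit is never sample-path dependent, on every infinite chain it oscillates forever for some bounded reward, and in the M/M/1 queue it diverges at an explicit rate.

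## 1 Introduction

Average reward temporal difference (TD) learning (Tsitsiklis and Van Roy 1999) is the basic policy evaluation algorithm for continuing problems in reinforcement learning (RL). Given a trajectory $S_0,R_1,S_1,\dots$ in a state space $\mathcal S$, its tabular form computes

$$
\begin{aligned}
J_{t+1}&=J_t+\tfrac1{t+1}(R_{t+1}-J_t),\\
v_{t+1}&=v_t+\alpha_t\big(R_{t+1}-J_t+v_t(S_{t+1})-v_t(S_t)\big)\mathbf 1_{S_t}.
\end{aligned}\tag{TD}
$$

Here $J_t$ estimates the average reward, $v_t$ estimates the differential value function, and $\mathbf 1_s$ is the indicator vector of $s$. The expected update of $v_t$ is nonexpansive but not contractive. Building on Bravo and Cominetti (2024), Blaser and Zhang (2024) prove that $v_t$ converges almost surely to a possibly sample-path dependent solution of the Bellman equation. They assume that $\mathcal S$ is finite and that $\alpha_t$ decays as $t^{-b}$ with $b\in(4/5,1]$.

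Queues and many other standard average reward models have infinitely many states (Dai and Gluzman 2022). The update (TD) runs on them unchanged, since only the visited states need to be stored. Its analysis, however, meets three obstacles. The update frequencies of the states accumulate at zero, so there is no spectral gap even modulo constants. The chain may mix very slowly, so the usual bounds on Markovian noise fail. Finally, the Bellman equation can have solutions that do not differ by a constant, so a vanishing residual does not identify the limit. Table 1 shows where existing results stop.

**Table 1.** Representative analyses of TD learning. The last column means that no polynomial or geometric mixing rate is assumed or implied.

| | Average reward | Infinite $\mathcal S$ | Infinitely many weights | Slow mixing |
|---|:-:|:-:|:-:|:-:|
| Tsitsiklis and Van Roy (1997) | | ✓ | | |
| Tsitsiklis and Van Roy (1999) | ✓ | | | |
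| Berthier et al. (2022) | | ✓ | ✓ | |
| Haque and Maguluri (2024) | ✓ | ✓ | | |
| Blaser and Zhang (2024) | ✓ | | | |
| Blaser et al. (2026) | ✓ | | | |
| **This work** | ✓ | ✓ | ✓ | ✓ |

This work has two main contributions. **First**, Theorem 2.4 shows that the differences $v_t(s)-v_t(s')$ converge almost surely to their correct values, under hypotheses that exceed those of the ergodic theorem essentially by one logarithm. It holds on every positive recurrent chain when $b>3/4$, and on chains with light-tailed return times when $b>1/2$. Theorem 2.5 shows that $1/2$ cannot be lowered. **Second**, we determine the behavior of the remaining offset. Sample-path dependent limits occur only on finite chains (Theorem 3.1), and convergence to a point fails on every infinite chain for some bounded reward (Theorem 3.2). Under a moment condition, the whole table approaches an explicit deterministic curve (Theorem 3.3). Theorem 4.1 evaluates this curve for the M/M/1 queue.

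**Notations.** Vectors are columns indexed by $\mathcal S$, and $e$ is the all-one vector. The spaces $\ell_1,\ell_2,\ell_\infty$ are unweighted. The letters $c,C$ denote positive deterministic constants, and $\zeta$ denotes an almost surely finite random constant. All three may change from line to line. In almost sure statements, $O(\cdot)$ may hide a $\zeta$.

## 2 Asymptotic Analysis of Value Differences

We consider the Markov reward process induced by a fixed policy. Given the history $\mathcal F_t$, the law of $(R_{t+1},S_{t+1})$ depends only on $S_t$. The transition matrix is $P$ and the initial state is $S_0=o$. A random initial state is covered by conditioning on it.

**Assumption 2.1 (Recurrence).** The set $\mathcal S$ is countably infinite, and $P$ is irreducible and positive recurrent.

Periodic chains are allowed. Let $\mu$ be the stationary distribution and $D\doteq\operatorname{diag}(\mu)$.

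**Assumption 2.2 (Integrable Rewards).** We have $|R_{t+1}|\le\rho(S_t)$ for a function $\rho\ge1$ with $\sum_s\mu(s)\rho(s)<\infty$.

Let $r(s)\doteq\mathbb E[R_{t+1}\mid S_t=s]$ and $\bar J\doteq\sum_s\mu(s)r(s)$. Define

$$
T\doteq\min\{t\ge1:S_t=o\},\qquad Z\doteq\sum_{t<T}(R_{t+1}-\bar J),\qquad \Lambda\doteq\sum_{t<T}\rho(S_t).
$$

Then $\mathbb E\Lambda<\infty$ and $\mathbb EZ=0$. The differential value function is $v_\pi(s)\doteq\mathbb E_sZ$, where $\mathbb E_s$ refers to the chain started at $s$ (Derman and Veinott 1967). It satisfies $v_\pi(o)=0$ and the Bellman equation $v_\pi=r-\bar Je+Pv_\pi$.

**Assumption 2.3 (Learning Rate and Initialization).** We have $\alpha_t=(t+2)^{-b}$ with $b\in(0,1]$. The initial values $v_0\in\ell_\infty$ and $J_0\in\mathbb R$ are deterministic.

The expected dynamics are described by

$$
\tau_t\doteq\sum_{l<t}\alpha_l,\qquad L\doteq D(P-I),\qquad Q_u\doteq\exp(uL).
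$$

The matrices $Q_u$ are the transition matrices of a continuous-time chain $X_u$, which waits at $s$ for an exponential time of rate $\mu(s)$ and then moves according to $P$. Both the rows and the columns of $L$ sum to zero. Thus $X$ preserves the counting measure and is *null* recurrent.

**Theorem 2.4.** *Let Assumptions 2.1–2.3 hold, and let $\mathbb E[|Z|\log^+|Z|]<\infty$. Suppose that either*

*(a) $b>3/4$, or*

*(b) $b>1/2$ and $\mathbb ET^q<\infty$ for every $q$.*

*Then, almost surely,*

$$
\lim_{t\to\infty}\big(v_t(s)-v_t(o)\big)=v_\pi(s)\qquad\text{for all }s\in\mathcal S.
$$

For bounded rewards, the condition on $Z$ follows from $\mathbb E[T\log T]<\infty$. The condition on $T$ in (b) holds for every geometrically ergodic chain.

*Proof.* Subtracting $\bar J$ from the rewards and from $J_0$ does not change $v_t$, and it enlarges $\rho$ by at most a constant factor. We therefore take $\bar J=0$ here, in the proof of Theorem 3.3, and in the appendices.

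Let $0=t_0<t_1<\cdots$ be the visits to $o$, and call $I_j\doteq\{t_j,\dots,t_{j+1}-1\}$ the $j$-th cycle. The cycles are i.i.d., and they define copies $T_j,Z_j,\Lambda_j$ of $T,Z,\Lambda$. We use the shorthands

$$
\mathcal G_j\doteq\mathcal F_{t_j},\quad V_j\doteq v_{t_j},\quad a_j\doteq\alpha_{t_j},\quad \gamma_j\doteq\frac{a_j}{\mu(o)},\quad \theta_j\doteq\sum_{i<j}\gam_i .
$$

The clock $\theta_j$ is the sum of $\gamma_0,\dots,\gamma_{j-1}$, so it advances only at $o$, and $\theta_{j+1}$ is $\mathcal G_j$-measurable. Since $j\le t_j\le\zeta j$, we have $a_j\le\alpha_j$ and $\tau_j/\zeta\le\theta_j\le\tau_j/\mu(o)$.

Freezing the estimates during a cycle gives the increment

$$
\xi_j\doteq\sum_{t\in I_j}\big(R_{t+1}-J_{t_j}+V_j(S_{t+1})-V_j(S_t)\big)\mathbf 1_{S_t}.
$$

A cycle visits $y$ on average $\mu(y)/\mu(o)$ times. Hence $\mathbb E[a_j\xi_j\mid\mathcal G_j]=\gamma_jF_j$, where $F_j\doteq LV_j+D(r-J_{t_j}e)$. This gives the exact decomposition

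$$
V_{j+1}=Q_{\gamma_j}V_j+\int_0^{\gamma_j}Q_uD(r-J_{t_j}e)\,du+a_jM_j+\epsilon^{(1)}_j+\epsilon^{(2)}_j,\tag{1}
$$

where

$$
M_j\doteq\xi_j-\mathbb E[\xi_j\mid\mathcal G_j],\qquad
\epsilon_j^{(1)}\doteq V_{j+1}-V_j-a_j\xi_j,\qquad
\epsilon_j^{(2)}\doteq\int_0^{\gamma_j}(I-Q_u)F_j\,du .
$$

We unroll (1) from a cycle $m$ to a cycle $n$. In case (a), fix $\kappa\in(0,1]$ with $\sum_j\alpha_j^2\tau_j^{2+\kappa}<\infty$, which is possible because $b>3/4$. In case (b), take $\kappa=1$. Let $m=m(n)$ be the least integer with $\tau_m^{2+\kappa}\ge\tau_n$. Then

$$
\tau_m/\sqrt{\tau_n}\to0,\qquad m^c/\log n\to\infty\quad\text{for every }c>0.\tag{2}
$$

Indeed, $m\ge cn^{1/3}$ if $b<1$, and $\log m\ge c(\log n)^{1/3}$ if $b=1$.

Because $\theta_n$ is random, we introduce the grid $\Theta_n\doteq n^{-1}\mathbb Z\cap[0,1+\tau_n/\mu(o)]$, which has $O(n^2)$ points. Every martingale bound below is proved for a fixed $\theta\in\Theta_n$ and is made uniform over $\Theta_n$ by a union bound. It then applies to a random grid point $\theta\in[\theta_n,\theta_n+1/n]$.

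Fix $s\ne o$ and define the row vector $\psi_u\doteq(\mathbf 1_s-\mathbf 1_o)^\top Q_u$. Let $\Psi_u$ stand for either $\psi_u$ or $LQ_u$, and set $\Psi_u\doteq0$ for $u<0$. The second choice takes values in $\ell_2$ and is needed only in case (b). Write $\Psi^j\doteq\Psi_{\theta-\theta_{j+1}}$, which is $\mathcal G_j$-measurable for fixed $\theta$.

For $\theta\in[\theta_n,\theta_n+1/n]$, Lemmas B.2 and B.3 give $(\Psi_{\theta-\theta_n}-\Psi_0)V_n=O(\tau_n/n)$. Telescoping (1) therefore yields

$$
\begin{aligned}
\Psi_0V_n={}&\underbrace{\Psi_{\theta-\theta_m}V_m}_{K_1}
+\underbrace{\int_{\theta-\theta_n}^{\theta-\theta_m}\Psi_uDr\,du}_{K_2}
-\underbrace{\sum_{j=m}^{n-1}J_{t_j}\int_{\theta-\theta_{j+1}}^{\theta-\theta_j}\Psi_uDe\,du}_{K_3}\\
&+\underbrace{\sum_{j=m}^{n-1}a_j\Psi^jM_j}_{K_4}
+\underbrace{\sum_{j=m}^{n-1}\Psi^j\big(\epsilon^{(1)}_j+\epsilon^{(2)}_j\big)}_{K_5}+o(1).
\end{aligned}\tag{3}
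$$

Take $\Psi=\psi$, so that the left side is $V_n(s)-V_n(o)$. Let $h(y)$ be the probability that a cycle visits $y$. The central estimate, proved in Lemma B.4, is

$$
|\psi_u(y)|\le C\min\big\{(1+u)^{-1/2},\ \mu(y),\ (1+u)^{1/2}h(y)\big\}.\tag{4}
$$

*The terms $K_1$ and $K_2$.* For large $n$ we have $\theta-\theta_m\ge\tau_n/\zeta$, and Lemma B.2 gives $\|V_m-v_0\|_1\le\zeta\tau_m$. Thus

$$
|K_1|\le\|\psi_{\theta-\theta_m}\|_1\|v_0\|_\infty+\zeta\tau_m/\sqrt{\tau_n}.
$$

By (2) and Lemma B.4, we obtain $K_1\to0$ and $K_2\to v_\pi(s)$.

*The term $K_3$.* Let $k_j\doteq\int_0^{(\theta-\theta_j)^+}\psi_uDe\,du$. Lemma B.4 gives $|k_j|\le C$, and summation by parts gives

$$
K_3=J_{t_m}k_m-J_{t_n}k_n+\sum_{j=m}^{n-1}k_{j+1}(J_{t_{j+1}}-J_{t_j}).
$$

The first two terms vanish by the ergodic theorem. By Lemma B.5, $J_{t_{j+1}}-J_{t_j}=\nu_j+\nu_j'$, where $\sum_j|\nu_j'|<\infty$ and the $\nu_j$ are martingale differences bounded by $2j^{-3/4}$. For fixed $\theta$, the weight $k_{j+1}$ is $\mathcal G_j$-measurable. Azuma's inequality then gives

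$$
\Pr\Big(\Big|\sum_{j=m}^{n-1}k_{j+1}\nu_j\Big|>\varepsilon\Big)\le2\exp(-c\varepsilon^2\sqrt m).
$$

By (2), this is summable over $n$ and $\theta\in\Theta_n$. Hence $K_3\to0$ almost surely.

*The terms $K_4$ and $K_5$ in case (a).* Fix $\theta\in\Theta_n$ and let $\Gamma_j\doteq\sum_{t\in I_j}|\psi^j(S_t)|\rho(S_t)$. Apply Lemma A.2 to $f=|\psi_u|\rho$ with $u=\theta-\theta_{j+1}$. By (4), $Gf(o)\le C(1+u)^{-1/2}$ and $\|Gf\|_\infty\le C(1+u)^{1/2}$. Therefore

$$
\mathbb E[\Gamma_j^q\mid\mathcal G_j]\le q!\,C^q\,\tau_n^{(q-2)/2}\qquad(q=2,3,\dots).
$$

Fix an integer $B$. Let $Y_j$ be $a_j\psi^jM_j$ on the event $\{\|V_j\|_\infty+|J_{t_j}|\le B\tau_j\}$, and zero elsewhere. On this event $|\psi^j\xi_j|\le C\tau_j\Gamma_j$. Also $\sqrt{\tau_n}\le\tau_j^{1+\kappa/2}$ for $j\ge m$. Thus

$$
\mathbb E[|Y_j|^q\mid\mathcal G_j]\le q!\,(C\alpha_j\tau_j)^2\big(C\alpha_j\tau_j^{2+\kappa/2}\big)^{q-2}.
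$$

Since $b>3/4$, both $\sum_{j\ge m}\alpha_j^2\tau_j^2$ and $\sup_{j\ge m}\alpha_j\tau_j^{2+\kappa/2}$ are $O(m^{-c})$. Lemma A.1(i) bounds $\Pr(|\sum_{j=m}^{n-1}Y_j|>\varepsilon)$ by $2\exp(-c_\varepsilon m^c)$, which is again summable over $n$ and $\theta$. By Lemma B.2, almost every path has a $B$ for which all these events hold. Hence $K_4\to0$.

For $K_5$, define

$$
\Xi_j\doteq\sum_{l,t\in I_j,\ l<t}\rho(S_l)\rho(S_t)h(S_t).
$$

These variables are i.i.d., and Lemma A.2 gives $\mathbb E\Xi_j\le(\mathbb E\Lambda)^2<\infty$. Lemma B.2 and (4) give

$$
|K_5|\le\zeta\sum_{j\ge m}\alpha_j^2\big(\tau_j^{2+\kappa/2}\,\Xi_j+\tau_j\big).
$$

The series has finite expectation, so its tail tends to zero almost surely.

*The terms $K_4$ and $K_5$ in case (b).* We may assume that $b\le3/4$. For $\sigma>0$, let $\mathrm H(\sigma)$ be the statement that $\|LV_j\|_2=O(j^\sigma)$ almost surely. Lemma B.2 gives $\mathrm H(1)$. Lemma B.6 shows that $\mathrm H(\sigma)$ implies

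$$
\|K_4\|+\|K_5\|=O(n^{\sigma/2-c_0}),\qquad c_0\doteq(2b-1)/12,\tag{5}
$$

for both choices of $\Psi$.

Take $\Psi_u=LQ_u$ in (3). Lemmas B.2 and B.3 give $K_1=O(1)$. Since $LQ_u$ is the derivative of $Q_u$, we also have $K_2=O(1)$. Summation by parts and the ergodic theorem give

$$
\|K_3\|_2\le\zeta+\sum_{t<t_n}|J_{t+1}-J_t|=O(\log n).
$$

So $\mathrm H(\sigma)$ implies $\mathrm H(\sigma/2)$. After finitely many steps we reach $\sigma<2c_0$. Then (5) with $\Psi=\psi$ shows that $K_4,K_5\to0$.

In both cases we have proved that $V_n(s)-V_n(o)\to v_\pi(s)$. The number of visits to $s$ in one cycle has geometric tails, so it is almost surely $O(\log n)$ in cycle $n$. By Lemma B.2, the entries $v_t(s)$ and $v_t(o)$ move by $O(\alpha_n\tau_n\log n)=o(1)$ during that cycle. Since $\mathcal S$ is countable, the theorem follows. ∎

**Remark.** Centering a cycle sum by elapsed time introduces the cycle length $T$, which here may have no moment beyond the first. The clock $\theta_j$ avoids this term. Long cycles still make large changes to the table, but (4) shows that a change at $y$ affects a fixed value difference with a weight controlled by $h(y)$. With this weight, cycle sums have exponential moments on *every* positive recurrent chain.

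**Theorem 2.5.** *For every $b\in(0,1/2)$, there is a process satisfying Assumptions 2.1–2.3, with $T\equiv2$ and $\mathbb E|Z|^p<\infty$ for some $p>1$, such that almost surely $\sup_t|v_t(s)-v_t(o)|=\infty$ for all $s\ne o$.*

*Proof.* Let $\mathcal S=\{o\}\cup\{2,3,\dots\}$, with $P(o,y)=c/(y\log^2y)$ and $P(y,o)=1$. Fix $\beta\in(2b,1)$. Let $R_{t+1}=r(S_t)$, where $r(2^i)=2^{\beta i}$ for $i\ge1$ and $r=0$ elsewhere. Then $\mathbb E|Z|^{1/\beta}<\infty$, and $J_t$ is almost surely bounded. Take $v_0=0$.

Cycle $j$ finds a previously unvisited state with conditional probability at least $c/\log(j+2)$. The Borel–Cantelli lemma therefore shows that, for all large $t$, such a discovery has occurred in the last $O(\log^3t)$ steps. It also shows that, for all large $i$, the state $2^i$ is visited twice before time $n_i\doteq i^42^i$.

Consider a path with these properties on which $v_t(s)-v_t(o)$ is bounded. An update at $o$ leaves $v_t(s)$ unchanged, so the jumps of $v_t(o)$ are bounded. At a discovery, the jump equals $-\alpha_t(J_t+v_t(o))$. Hence $v_t(o)=O(t^b)$ at discoveries, and therefore at all times.

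Let $t<t'$ be the times of the first two transitions from $o$ to $2^i$. Then $v_{t'}(2^i)=\alpha_{t+1}2^{\beta i}+O(1)$. The jump of the entry at $o$ at time $t'$ is thus

$$
\alpha_{t'}\alpha_{t+1}2^{\beta i}+O(1)\ \ge\ (n_i+2)^{-2b}2^{\beta i}-O(1)\ \to\ \infty,
$$

which is a contradiction. ∎

## 3 Asymptotic Analysis of the Offset

Theorem 2.4 leaves one quantity undetermined, the offset $v_t(o)$. On a finite chain its limit can be random. With one state and i.i.d. rewards, for example, it is a weighted sum of the rewards. This cannot happen on an infinite chain, whatever the rewards are.

**Theorem 3.1.** *Let Assumptions 2.1 and 2.3 hold. For every $s$, both $\limsup_tv_t(s)$ and $\liminf_tv_t(s)$ are almost surely equal to constants in $[-\infty,\infty]$. In particular, $v_t$ converges pointwise with probability zero or one, and in the latter case its limit is deterministic.*

*Proof.* The iterates are functions of the i.i.d. cycles, with their rewards included. Permute the first $j$ cycles. This leaves $t_j$ and the trajectory after $t_j$ unchanged. It also leaves $J_t$ unchanged for $t\ge t_j$, because $J_t$ is the mean of the first $t$ rewards.

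At time $t_j$, the two value tables differ by a finitely supported vector. From then on, their difference follows (TD) with the term $R_{t+1}-J_t$ removed. By Lemma C.1, it tends to zero pointwise almost surely. The two limits are therefore almost surely invariant under each finite permutation, and the zero-one law of Hewitt and Savage (1955) applies. ∎

**Theorem 3.2.** *Let $P$ be any chain satisfying Assumption 2.1, let $b\in(0,1]$, and let $v_0=0$ and $J_0=0$. There is a function $f:\mathcal S\to\{-1,1\}$ such that, with the rewards $R_{t+1}=f(S_t)-f(S_{t+1})$, almost surely*

$$
\sup_t\|v_t\|_\infty<\infty\qquad\text{and}\qquad\limsup_tv_t(o)-\liminf_tv_t(o)=2 .
$$

Here $Z=0$, so Theorem 2.4 applies when $b>3/4$. The iterates then approach the line $\{v_\pi+xe:x\in\mathbb R\}$ pointwise and move along it forever.

*Proof.* Let $\Phi_{t,l}$ be the stochastic matrices of Lemma B.1 along the path $\{S_t\}$. They do not depend on $f$. For any $f$, we have $|J_t|\le2/t$ and

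$$
v_t=f-\Phi_{t,0}f-\sum_{l<t}\alpha_lJ_l\,\Phi_{t,l+1}\mathbf 1_{S_l}.
$$

Since $\sum_l\alpha_l|J_l|<\infty$, the iterates are bounded. The last sum tends to zero pointwise by Lemma C.1 and dominated convergence.

The same lemma shows that $\mathbb E\,\Phi_{t,0}(o,A)\to0$ for every finite set $A$. We can therefore choose, alternately, times $n_1<n_2<\cdots$ and finite sets $\emptyset=A_0\subset A_1\subset\cdots$ with union $\mathcal S$ such that

$$
\mathbb E\,\Phi_{n_i,0}(o,A_i\setminus A_{i-1})\ge1-2^{-i}.
$$

Set $f=(-1)^i$ on $A_i\setminus A_{i-1}$. Then $(\Phi_{n_i,0}f)(o)-(-1)^i\to0$ almost surely, while $|(\Phi_{t,0}f)(o)|\le1$ for all $t$. ∎

To identify the offset, define the deterministic curve

$$
\bar v_u\doteq Q_uv_0+\int_0^uQ_xD(r-\bar Je)\,dx .
$$

Lemma C.2 shows that

$$
\bar v_u(s)=v_\pi(s)+\mathbb E_s\big[v_0(X_u)-v_\pi(X_u)\big].\tag{6}
$$

**Theorem 3.3.** *Let Assumptions 2.1–2.3 hold. Suppose that $\mathbb E\Lambda^p<\infty$ for some $p\ge2$ and that $b>\frac12+\frac1{2(p+1)}$. Then*

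$$
\lim_{t\to\infty}\|v_t-\bar v_{\tau_t}\|_2=0\qquad\text{a.s.}
$$

*Consequently, the conclusion of Theorem 2.4 holds. Moreover, $v_t$ converges pointwise if and only if $\mathbb E_o[v_0(X_u)-v_\pi(X_u)]$ has a finite limit $x_*$ as $u\to\infty$, in which case $v_t\to v_\pi+x_*e$.*

The curve is started once, at $v_0$, and is never restarted from a later iterate. All of the noise is eventually forgotten, although the dynamics have no contraction factor.

*Proof.* The condition on $b$ says that $\sum_j\alpha_j^2\tau_j^{2/p}<\infty$. Let $w_j\doteq V_j-\bar v_{\theta_j}$. By (1), we have $w_{j+1}=y_j+z_j$, where

$$
y_j\doteq Q_{\gamma_j}w_j+a_jM_j,\qquad z_j\doteq\epsilon_j^{(1)}+\epsilon_j^{(2)}-J_{t_j}\int_0^{\gamma_j}Q_uDe\,du .
$$

Write $\langle x\rangle\doteq(1+\|x\|_2^2)^{1/2}$ and $\sigma_j^2\doteq a_j^2\,\mathbb E[\|M_j\|_2^2\mid\mathcal G_j]$. Lemma C.2 gives $1+|J_{t_j}|+\|V_j\|_\infty\le\zeta\tau_j^{1/p}\langle w_j\rangle$ for $j\ge1$. Together with Lemma B.2, this yields

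$$
\begin{gathered}
\|M_j\|_2\le\zeta\tau_j^{1/p}\Lambda_j\langle w_j\rangle,\qquad
\sigma_j^2\le\zeta\alpha_j^2\tau_j^{2/p}\langle w_j\rangle^2,\\
\|z_j\|_2\le\zeta\big(\alpha_j^2\tau_j^{1/p}\Lambda_j^2+\alpha_j|J_{t_j}|\big)\langle w_j\rangle .
\end{gathered}\tag{7}
$$

Since $|J_{t_j}|\le|\sum_{i<j}Z_i|/j$, we have $\mathbb E|J_{t_j}|\le Cj^{-1/2}$. Hence the series $\sum_j\alpha_j|J_{t_j}|$ and $\sum_j\alpha_j^2\tau_j^{2/p}\Lambda_j^2$ converge almost surely. In particular, $\|y_j-w_j\|_2=o(\langle w_j\rangle)$. It follows that

$$
c_j\doteq\sigma_j^2/\langle w_j\rangle^2\qquad\text{and}\qquad c_j'\doteq\|z_j\|_2/\langle y_j\rangle
$$

are almost surely summable.

We first prove stability. Since $Q_u$ is nonexpansive on $\ell_2$,

$$
\mathbb E[\langle y_j\rangle\mid\mathcal G_j]\le(1+c_j)\langle w_j\rangle,\qquad\langle w_{j+1}\rangle\le(1+c_j')\langle y_j\rangle .
$$

So $\langle w_j\rangle/\prod_{i<j}(1+c_i)(1+c_i')$ is a nonnegative supermartingale, and $\sup_j\|w_j\|_2<\infty$ almost surely. By (7), the series $\sum_j\sigma_j^2$ and $\sum_j\|z_j\|_2$ converge.

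We next show that $w_n\to0$. For fixed $m$, let $U_m\doteq0$ and $U_{j+1}\doteq Q_{\gamma_j}U_j+a_jM_j$. Then

$$
\|w_n\|_2\le\|Q_{\theta_n-\theta_m}w_m\|_2+\sup_{j\ge m}\|U_j\|_2+\sum_{j\ge m}\|z_j\|_2 .
$$

The first term vanishes as $n\to\infty$ by Lemma B.3(ii). The other two tend to zero in probability as $m\to\infty$, the second by Lemma A.1(iii). Thus $\|w_n\|_2\to0$ almost surely.

It remains to return to the original clock. For $t\in I_j$, Lemma B.2 gives $\|v_t-V_j\|_1\le\zeta\alpha_j\tau_j^{1/p}\Lambda_j\to0$. Also,

$$
\tau_t-\theta_j=\sum_{i<j}a_i(T_i-\mathbb ET)+O\Big(\alpha_jT_j+\sum_{i<j}\alpha_i^2T_i^2\Big).
$$

The first sum is an $L^2$-bounded martingale, so $\tau_t-\theta_j$ is almost surely bounded. The derivative of $\bar v_u$ is $Q_u(Lv_0+Dr)$, which tends to zero in $\ell_2$. Hence $\|\bar v_{\tau_t}-\bar v_{\theta_j}\|_2\to0$, which proves the first claim. The other claims follow from (6) and Lemma B.4(iii). ∎

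## 4 Application in Queueing

### 4.1 Average Reward TD in the M/M/1 Queue

Let $\mathcal S=\{0,1,\dots\}$, $o=0$, and $\lambda\in(0,1/2)$. The queue length increases by one with probability $\lambda$. Otherwise it decreases by one, or stays at zero if the queue is empty. The reward is $R_{t+1}=-S_t$. With $\chi\doteq(1-\lambda)/\lambda$, we have

$$
\mu(s)=(1-\chi^{-1})\chi^{-s},\qquad v_\pi(s)=-\frac{s(s+1)}{2(1-2\lambda)} .
$$

The second formula is verified by substitution, since the Bellman equation of this chain determines its solution recursively from the value at zero.

**Theorem 4.1.** *Let Assumption 2.3 hold with $b>1/2$. Almost surely, for every $s$,*

$$
v_t(s)-v_t(0)\to v_\pi(s)\qquad\text{and}\qquad\frac{v_t(s)}{\log^2\tau_t}\to\frac1{6(1-2\lambda)\log^2\chi}.
$$

*Proof.* Take $\rho(s)=1+s$. Then $\Lambda\le T^2$ has moments of all orders, so Theorem 3.3 applies. By (6), it suffices to show that $\mathbb E_0[X_u(X_u+1)]\sim N^2/3$, where $N\doteq\log u/\log\chi$.

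The matrix $L$ is symmetric and tridiagonal, with $L(s,s+1)=\lambda\mu(s)$. For $q_u(s)\doteq Q_u(0,s)$, this gives

$$
\lambda\mu(s)\big(q_u(s)-q_u(s+1)\big)=\frac d{du}\Pr(X_u>s)=-\sum_{y\le s}(Lq_u)(y).\tag{8}
$$

This quantity is nonnegative, because a birth and death chain started at zero is stochastically increasing. It is at most $\sqrt{s+1}/u$, because the spectral theorem gives $\|Lq_u\|_2\le1/u$.

Fix $\varepsilon\in(0,1)$. By these two bounds, $q_u$ is nonincreasing and $q_u(0)-q_u(s)=O(N^2u^{-\varepsilon})$ for $s\le(1-\varepsilon)N$. Integrating (8) gives $\Pr(X_u>s)\le u\mu(s)$. So the states above $(1+\varepsilon)N$ contribute $o(1)$ to both the mass and the second moment. Since $\varepsilon$ is arbitrary, $Nq_u(0)\to1$ and $\mathbb E_0[X_u(X_u+1)]\sim N^2/3$. ∎

### 4.2 Significance of Theorem 4.1

With any finite buffer and $b>4/5$, Theorem 4.2 of Blaser and Zhang (2024) shows that the iterates converge. Without the buffer, every entry tends to $+\infty$, although no reward is positive and the chain is geometrically ergodic. For $b<1$, the growth is of order $\log^2t$.

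An analysis that begins by proving boundedness of the iterates therefore cannot cover even this queue. The divergence does not harm policy evaluation, since $v_t-v_t(0)e$ converges pointwise to the correct function.

## 5 Related Work

**Nonexpansive Stochastic Approximation.** Bravo and Cominetti (2024) and Blaser and Zhang (2024) treat general nonlinear maps in finite dimension. Their noise bounds use the equivalence of norms, and their convergence proofs use compactness. Tamizholi et al. (2026) obtain last-iterate rates in the Euclidean norm. Borkar et al. (2021) allow noise on a general state space under a drift condition, with finitely many weights. Our results concern the linear update (TD) and need neither finite dimension nor a drift condition.

**Average Reward RL.** For finite chains, Zhang et al. (2021) give finite sample bounds, Wan et al. (2024) treat control, and Blaser et al. (2026) analyze differential TD with a global learning rate. The last work also uses the identity $e^\top L=0$. Haque and Maguluri (2024) treat infinite state spaces with finitely many features, so their target is the solution of a projected equation. We know of no earlier convergence theorem for (TD) with infinitely many weights.

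**Regeneration and Averaging.** Several of our tools are classical. Marbach and Tsitsiklis (2001) group stochastic updates by regeneration cycles. Functions with uniformly bounded expected sums before a return, such as $h\rho$, are the special functions of Neveu (1972). Bounded differences of Green functions belong to recurrent potential theory (Kemeny et al. 1976). Lemma B.3 combines Orey's theorem with the linear case of the rate of Baillon and Bruck (1996). Lemmas B.1 and C.1 are related to the pathwise analysis of TD by Schapire and Warmuth (1996) and to convergence arguments for balanced averaging (Hendrickx and Tsitsiklis 2013; Touri and Nedić 2014).

## 6 Conclusion

Tabular average reward TD learns value differences on infinite state spaces under nearly the hypotheses of the ergodic theorem. Its offset, when it converges, has a deterministic limit, and it diverges in the simplest queue.

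Some questions remain open. Without moment conditions on return times, we locate the critical exponent only in $[1/2,3/4]$. The endpoint $b=1/2$ is unresolved even for light tails. We also do not know whether the logarithm in the condition on $Z$ is necessary, as it enters only through $J_t$. Eligibility traces and control are not covered, because Lemma B.1 is specific to one-step on-policy updates.

## A Mathematical Background

**Lemma A.1 (Martingale Inequalities; Pinelis 1994, Lenglart 1977).** *Let $Y_j$ be $\mathcal G_{j+1}$-measurable with values in a separable Hilbert space, and let $\mathbb E[Y_j\mid\mathcal G_j]=0$.*

*(i) If $\mathbb E[\|Y_j\|^q\mid\mathcal G_j]\le\frac{q!}2\sigma_j^2B^{q-2}$ for all integers $q\ge2$, with $\sigma_j$ and $B$ deterministic, then*

$$
\Pr\Big(\Big\|\sum_jY_j\Big\|>x\Big)\le2\exp\Big(-\frac{x^2}{2\sum_j\sigma_j^2+2Bx}\Big).
$$

*(ii) For $q\ge2$,*

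$$
\mathbb E\Big\|\sum_jY_j\Big\|^q\le C_q\,\mathbb E\Big(\sum_j\mathbb E[\|Y_j\|^2\mid\mathcal G_j]\Big)^{q/2}+C_q\sum_j\mathbb E\|Y_j\|^q .
$$

*(iii) Let $U_j$ and $\sigma_j$ be adapted, with $U_m=0$ and $\mathbb E[\|U_{j+1}\|^2\mid\mathcal G_j]\le\|U_j\|^2+\sigma_j^2$. Then, for $x,y>0$,*

$$
\Pr\Big(\sup_{j\ge m}\|U_j\|>x\Big)\le\frac y{x^2}+\Pr\Big(\sum_{j\ge m}\sigma_j^2>y\Big).
$$

Define $G(x,y)\doteq\mathbb E_x\sum_{t<T}\mathbb I\{S_t=y\}$. The cycle formula for $\mu$ and the strong Markov property give

$$
G(o,y)=\frac{\mu(y)}{\mu(o)}=h(y)G(y,y),\qquad G(x,y)\le G(y,y),\qquad h(x)G(x,y)\le G(o,y).\tag{9}
$$

**Lemma A.2 (Cycle Sums).** *We have $\|G(h\rho)\|_\infty\le\mathbb E\Lambda$ and $\mathbb E\Xi_j\le(\mathbb E\Lambda)^2$. For $f\ge0$ and integers $q\ge1$,*

$$
\mathbb E\Big(\sum_{t<T}f(S_t)\Big)^q\le q!\,Gf(o)\,\|Gf\|_\infty^{q-1}.
$$

*Proof.* By (9), $G(h\rho)(x)\le\sum_yG(y,y)h(y)\rho(y)=\mathbb E\Lambda$. Conditioning on $\mathcal F_l$ in the definition of $\Xi_j$ gives the second claim. The third is Kac's moment bound. Bound the power by $q!\sum_{l_1\le\dots\le l_q<T}\prod_if(S_{l_i})$, and condition successively at the times $l_{q-1},\dots,l_1$. ∎

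## B Additional Lemmas from Section 2

The first lemma holds along every sequence of states.

**Lemma B.1 (Pathwise Dissipation).** *Let $s_0,s_1,\dots$ be arbitrary, and let $\Phi_{t,l}$ be the stochastic matrix that maps $x_l$ to $x_t$ under*

$$
x_{t+1}=x_t+\alpha_t\big(x_t(s_{t+1})-x_t(s_t)\big)\mathbf 1_{s_t}.
$$

*Let $x_l$ be finitely supported, and let $\varphi\ge0$ be convex with $\varphi(0)=0$. Then*

$$
E_t\doteq\varphi(x_t(s_t))+\frac1{1-\alpha_t}\sum_{y\ne s_t}\varphi(x_t(y))
$$

*is nonincreasing. In particular, $\|\Phi_{t,l}x_l\|_1\le\|x_l\|_1/(1-\alpha_0)$. Moreover, $\sum_t\alpha_t(x_t(s_{t+1})-x_t(s_t))^2<\infty$.*

*Proof.* We always have $x_{t+1}(s_{t+1})=x_t(s_{t+1})$. Indeed, only the entry at $s_t$ changes, and it does not change if $s_{t+1}=s_t$. Write $z\doteq\varphi(x_t(s_{t+1}))$ and $\Sigma\doteq\sum_y\varphi(x_{t+1}(y))\ge z$. Convexity gives $\Sigma\le(1-\alpha_t)E_t+\alpha_tz$. Therefore

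$$
E_{t+1}=z+\frac{\Sigma-z}{1-\alpha_{t+1}}\le z+\frac{\Sigma-z}{1-\alpha_t}\le E_t .
$$

Taking $\varphi(x)=|x|$ gives the $\ell_1$ bound. For $\varphi(x)=x^2$, the slack in the convexity inequality is $\alpha_t(1-\alpha_t)(x_t(s_{t+1})-x_t(s_t))^2$, which gives the last claim. ∎

**Lemma B.2 (Growth and Remainders).** *For $t\in I_j$, let $d_t\doteq\rho(S_t)+|V_j(S_{t+1})-V_j(S_t)|$. Almost surely, for all $j\ge1$ and $t\in I_j$,*

$$
|J_t|\le\zeta,\qquad\|v_t-v_0\|_1\le\zeta\tau_j,\qquad\|v_t-V_j\|_1\le\zeta a_j\sum_{t_j\le l<t}d_l .
$$

*Furthermore, with the first inequality understood entrywise,*

$$
|\epsilon_j^{(1)}|\le\zeta a_j^2\sum_{l,t\in I_j,\ l<t}(d_l+d_t)\mathbf 1_{S_t},\qquad\|\epsilon_j^{(2)}\|_1\le\zeta a_j^2(1+\|LV_j\|_1).
$$

*Here $d_l+d_t\le4(1+\|V_j\|_\infty)\rho(S_l)\rho(S_t)$ and $\|LV_j\|_1\le2\|V_j\|_\infty$.*

*Proof.* The ergodic theorem gives $\sum_{l<t}\rho(S_l)\le\zeta t$. Hence $J_t$ is bounded, and summation by parts gives $\sum_{l<t}\alpha_l\rho(S_l)\le\zeta\tau_t$. For $k\le t$, linearity gives

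$$
v_t-v_k=\sum_{k\le l<t}\alpha_l\big(R_{l+1}-J_l+v_k(S_{l+1})-v_k(S_l)\big)\Phi_{t,l+1}\mathbf 1_{S_l}.
$$

Apply Lemma B.1 with $k=0$ and with $k=t_j$, and use $\tau_{t_{j+1}}\le\zeta\tau_j$. This proves the first display.

Let $\delta_t$ be the TD error in (TD), and let $\hat\delta_t$ be its frozen version in $\xi_j$. Then

$$
\epsilon^{(1)}_j=\sum_{t\in I_j}\big[(\alpha_t-a_j)\hat\delta_t+\alpha_t(\delta_t-\hat\delta_t)\big]\mathbf 1_{S_t}.
$$

We have $|\hat\delta_t|\le\zeta d_t$. Since $b\le1$, we also have $0\le a_j-\alpha_t\le a_j^2(t-t_j)$ and $|J_{l+1}-J_l|\le\zeta a_j\rho(S_l)$ for $l\in I_j$. Thus $|\delta_t-\hat\delta_t|\le\zeta a_j\sum_{t_j\le l<t}d_l$, and the bound on $\epsilon_j^{(1)}$ follows. Finally, $\|(I-Q_u)F_j\|_1\le2u\|F_j\|_1$ gives the bound on $\epsilon_j^{(2)}$. ∎

Define the Dirichlet form $\mathcal E(x)\doteq\sum_{y,y'}\mu(y)P(y,y')(x(y')-x(y))^2$. Stationarity gives $\mathcal E(x)=-2x^\top Lx$ for $x\in\ell_2$. The Cauchy–Schwarz inequality gives $\|Lx\|_1\le\mathcal E(x)^{1/2}$ for $x\in\ell_\infty$.

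**Lemma B.3 (Expected Dynamics).**

*(i) On each of $\ell_1,\ell_2,\ell_\infty$, we have $\|Q_u\|\le1$ and $\|LQ_u\|\le u^{-1/2}$. Moreover, $\|LQ_u\mathbf 1_y\|_1\le C\min\{(1+u)^{-1/2},\mu(y)\}$.*

*(ii) If $x\in\ell_2$, then $\|Q_ux\|_2\to0$.*

*(iii) If $x\in\ell_1$ and $e^\top x=0$, then $\|Q_ux\|_1\to0$ and $\|Q_u^\top x\|_1\to0$.*

*Proof.* The matrix $I+L$ is doubly stochastic, and $Q_u=\mathbb E(I+L)^N$ for a Poisson variable $N$ of mean $u$. Differentiating the Poisson weights gives $\|LQ_u\|\le\mathbb E|N/u-1|\le u^{-1/2}$. Since $\|L\mathbf 1_y\|_1\le2\mu(y)$ and $L$ commutes with $Q_u$, part (i) follows.

By (i), $Q_ux\to0$ for all $x$ in the closure of the range of $L$. If $z\in\ell_2$ annihilates that range, then $\mathcal E(z)=0$. So $z$ is constant, and hence zero because $\mathcal S$ is infinite. This proves (ii).

We have $L^\top=D(P^*-I)$, where $P^*$ is the time reversal of $P$. A vector $z\in\ell_\infty$ that annihilates $L\ell_1$ is therefore a bounded harmonic function of an irreducible recurrent chain, so it is constant. The Hahn–Banach theorem gives the first claim in (iii). Exchanging $P$ and $P^*$ gives the second. ∎

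**Lemma B.4 (Influence on a Value Difference).** *Fix $s\ne o$. Then*

*(i) $\sup_u\|\int_0^u\psi_x\,dx\|_\infty<\infty$;*

*(ii) the bound (4) holds;*

*(iii) $\|\psi_u\|_1\to0$ and $\int_0^u\psi_xDr\,dx\to v_\pi(s)$ as $u\to\infty$.*

*Proof.* Let $g(y)\doteq G(s,y)/\mu(y)$, which is bounded by (9). Telescoping along a path from $s$ to $o$ gives

$$
g^\top L=G(s,\cdot)(P-I)=(\mathbf 1_o-\mathbf 1_s)^\top.
$$

Hence $\psi_u=-g^\top LQ_u$ and $\int_0^u\psi_x\,dx=g^\top(I-Q_u)$. Together with Lemma B.3(i), this proves (i) and the first two bounds in (4). Since $g^\top Dr=v_\pi(s)$ and $e^\top Dr=0$, part (iii) follows from Lemma B.3(iii).

For the third bound in (4), we may assume that $y\ne o$, since $h(o)=1$. Let $\hat Q_u$ be the transition matrices of $X$ killed at $o$. Solving $\frac d{du}\psi_u=\psi_uL$ on $\mathcal S\setminus\{o\}$ by variation of constants gives

$$
\psi_u(y)=\hat Q_u(s,y)+\mu(o)\int_0^u\psi_x(o)\sum_{z\ne o}P(o,z)\hat Q_{u-x}(z,y)\,dx .
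$$

The entry $\hat Q_x(z,y)$ is at most the probability of reaching $y$ from $z$ before $o$. So the inner sum is at most $h(y)$, and $\hat Q_u(s,y)\le h(y)/h(s)$. The first bound in (4) gives $\int_0^u|\psi_x(o)|\,dx\le C\sqrt{1+u}$, which completes the proof. ∎

**Lemma B.5 (Average Reward Estimate).** *Let $\mathbb E[|Z|\log^+|Z|]<\infty$. For $j\ge1$, we can write $J_{t_{j+1}}-J_{t_j}=\nu_j+\nu_j'$, where $\mathbb E[\nu_j\mid\mathcal G_j]=0$, $|\nu_j|\le2j^{-3/4}$, and $\sum_j|\nu_j'|<\infty$ almost surely.*

*Proof.* Let $Z_j'$ be $Z_j\mathbb I\{|Z_j|\le j^{1/4}\}$ minus its mean, and let $Z_j''\doteq Z_j-Z_j'$. Since $\mathbb EZ=0$,

$$
\sum_{j\ge1}\frac{\mathbb E|Z_j''|}j\le2\,\mathbb E\big[|Z|(1+4\log^+|Z|)\big]<\infty .
$$

Azuma's inequality and the Borel–Cantelli lemma give $|\sum_{i\le j}Z_i'|\le\zeta j^{4/5}$. Set $\nu_j\doteq Z_j'/t_j$. Since $t_jJ_{t_j}=\sum_{i<j}Z_i$, we have

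$$
\nu_j'=\frac{Z_j''}{t_j}-\Big(\frac1{t_j}-\frac1{t_{j+1}}\Big)\sum_{i\le j}(Z_i'+Z_i'').
$$

Summing by parts and using $t_j\ge j$ gives

$$
\sum_{j\ge1}|\nu_j'|\le|Z_0''|+2\sum_{j\ge1}\frac{|Z_j''|}j+\zeta\sum_{j\ge1}\frac{j^{4/5}-(j-1)^{4/5}}j<\infty .\qquad∎
$$

**Lemma B.6 (Light-Tailed Return Times).** *Let $1/2<b\le3/4$, let $T$ have moments of all orders, and let $\mathrm H(\sigma)$ hold. Then (5) holds almost surely, uniformly over $\theta\in\Theta_n$, for both choices of $\Psi$.*

*Proof.* Let $\varepsilon\doteq c_0/3$. Define $\omega_j\doteq(1+\theta-\theta_{j+1})^{-1/2}$ if $\theta_{j+1}\le\theta$, and $\omega_j\doteq0$ otherwise. Lemmas B.3 and B.4 and comparison with an integral give

$$
\|\Psi^j\mathbf 1_y\|\le C\min\{\omega_j,\mu(y)\},\qquad\sum_ja_j\omega_j^2\le C\log n .\tag{10}
$$

Applying $\mathcal E(x)\le2\|x\|_2\|Lx\|_2$ to $x=V_j-v_0$ gives $\mathcal E(V_j)\le\zeta\tau_jj^\sigma$. So almost every path has an integer $B$ for which the events

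$$
\Omega_j\doteq\big\{\|V_j\|_\infty\le B\tau_j,\ |J_{t_j}|\le B,\ \mathcal E(V_j)\le B\tau_jj^\sigma\big\}\in\mathcal G_j
$$

hold for all $j\ge1$. Fix $B$, and let $A_j\doteq\sum_{t\in I_j}|V_j(S_{t+1})-V_j(S_t)|$. We use the Cauchy–Schwarz inequality when $T_j\le j^\varepsilon$, and $A_j\le2B\tau_jT_j$ otherwise. On $\Omega_j$, this gives

$$
\mathbb E[A_j^2\mid\mathcal G_j]\le\frac{j^\varepsilon\mathcal E(V_j)}{\mu(o)}+4B^2\tau_j^2\,\mathbb E[T^2\mathbb I\{T>j^\varepsilon\}]\le C\tau_jj^{\sigma+\varepsilon}.\tag{11}
$$

We first bound $K_4$. Since $\mu\rho$ is bounded, (10) gives $\|\Psi^j\xi_j\|\le C(T_j+\omega_jA_j)$ on $\Omega_j$. Let $Y_j\doteq\mathbb I_{\Omega_j}a_j\Psi^jM_j$. Using (10), (11), and $\alpha_j\tau_j\le Cj^{1-2b}$, we obtain

$$
\sum_{j=m}^{n-1}\mathbb E[\|Y_j\|^2\mid\mathcal G_j]\le Cm^{1-2b}n^{\sigma+\varepsilon}\log n,\qquad\mathbb E\|Y_j\|^q\le C_q\,m^{(1-2b)q}\quad(j\ge m).
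$$

Lemma A.1(ii) and Markov's inequality give

$$
\Pr\Big(\Big\|\sum_{j=m}^{n-1}Y_j\Big\|>m^{1/2-b}n^{\sigma/2+\varepsilon}\Big)\le C_q\,n^{1-q\varepsilon/2}(\log n)^{q/2}.
$$

For large $q$, this is summable over $n$ and $\theta\in\Theta_n$.

We next bound $K_5$. Let $A_j'\doteq A_j+\mathcal E(V_j)^{1/2}$. Since $T_j\le\zeta j^\varepsilon$ almost surely, Lemma B.2 and (10) give

$$
\|K_5\|\le\zeta n^\varepsilon\sum_{j=m}^{n-1}a_j^2(\Lambda_j+\omega_jA_j').
$$

The strong law gives $\sum_{j\ge m}\alpha_j^2\Lambda_j=O(m^{1-2b})$. By (11), the series $\sum_j\mathbb I_{\Omega_j}(A_j')^2/(\tau_jj^{1+\sigma+2\varepsilon})$ has finite expectation, so it converges almost surely. Hence

$$
\sum_{j=m}^{n-1}a_j^2\omega_jA_j'\le\Big(\sum_ja_j\omega_j^2\Big)^{1/2}\Big(\sum_{j=m}^{n-1}\alpha_j^3(A_j')^2\Big)^{1/2}\le\zeta\sqrt{\log n}\;m^{1-2b}n^{\sigma/2+\varepsilon}.
$$

Both $K_4$ and $K_5$ are thus $O(m^{1/2-b}n^{\sigma/2+3\varepsilon})$. Since $m\ge cn^{1/3}$, we have $m^{1/2-b}=O(n^{-2c_0})$, and (5) follows. ∎

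## C Additional Lemmas from Section 3

**Lemma C.1 (Forgetting).** *Let Assumptions 2.1 and 2.3 hold. Almost surely, along the path $\{S_t\}$, we have $\Phi_{t,l}x\to0$ pointwise as $t\to\infty$, for every $l$ and every finitely supported $x$.*

*Proof.* By linearity, assume that $x\ge0$, and let $x_t\doteq\Phi_{t,l}x$. Lemma B.1 and $\alpha_t\to0$ show that $\sum_y(x_t(y)-z)^+$ converges for every $z>0$. A tent function $\varphi$ supported in $(0,\infty)$ is a linear combination of three such positive parts. Hence $\sum_y\varphi(x_t(y))$ converges as well.

Suppose that $x_t(s)$ does not converge for some $s$. Its increments tend to zero, so its limit points contain an interval $[z,z']$ with $0<z<z'$. Choose $N$ tents $\varphi_i$ of height one with disjoint supports in this interval. Each sum $\sum_y\varphi_i(x_t(y))$ converges, and its limit is at least one because $x_t(s)$ approaches the peak along a subsequence. So at least $N/2$ entries of $x_t$ are eventually at least $z$. For large $N$, this contradicts the $\ell_1$ bound of Lemma B.1.

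Thus $x_t$ converges pointwise to some $x_\infty$, which lies in $\ell_1$ by Fatou's lemma. Almost surely, every transition $(y,y')$ with $P(y,y')>0$ has positive frequency, so $\sum_t\alpha_t\mathbb I\{S_t=y,S_{t+1}=y'\}=\infty$. The last claim of Lemma B.1 then forces $x_\infty(y)=x_\infty(y')$. By irreducibility, $x_\infty$ is constant. A summable constant on an infinite set is zero. ∎

**Lemma C.2 (The Deterministic Curve).** *Identity (6) holds. If $\mathbb E\Lambda^p<\infty$ with $p\ge2$, then $\|\bar v_u\|_\infty\le C(1+u)^{1/p}$.*

*Proof.* Let $\bar\rho\doteq G\rho$, which is finite by (9) and dominates $|v_\pi|$. A first-step decomposition gives $P\bar\rho\le\bar\rho+\bar\rho(o)e$. Hence $(I+L)^k\bar\rho\le\bar\rho+k\bar\rho(o)e$. The Poisson series for $Q_uv_\pi$ therefore converges absolutely at each state and can be differentiated termwise. Its derivative is $Q_uLv_\pi=-Q_uDr$, which proves (6).

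For the growth bound, we may take $v_0=0$. Let $\rho^*\doteq\max_{t<T}\bar\rho(S_t)$. On $\{t<T\}$ we have $\bar\rho(S_t)\le\mathbb E[\Lambda\mid\mathcal F_t]$, so Doob's inequality gives $\mathbb E(\rho^*)^p<\infty$. The expected number of cycles that $X$ begins by time $u$ is at most $1+u$. Wald's identity then gives $\mathbb E_o\bar\rho(X_u)^p\le C(1+u)$. By (6), $|\bar v_u(o)|\le C(1+u)^{1/p}$.

For $s\ne o$, let $\varsigma$ be the time at which $X$ first reaches $o$. The strong Markov property gives

$$
|\bar v_u(s)|\le\mathbb E_s\int_0^{u\wedge\varsigma}\mu(X_x)\rho(X_x)\,dx+\sup_{x\le u}|\bar v_x(o)| .
$$

Fix $B>0$. The states with $\bar\rho\le B$ contribute at most $B$ to the expected integral, because the expected remainder after first entering such a state $y$ is at most $\bar\rho(y)$. For every $y$, Hölder's inequality gives

$$
\mu(y)\rho(y)\bar\rho(y)^{p-1}\le\mu(o)\,\mathbb E\big[\Lambda(\rho^*)^{p-1}\big]\le C.
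$$

So the states with $\bar\rho>B$ contribute at most $CuB^{1-p}$. Taking $B=(1+u)^{1/p}$ completes the proof. ∎
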